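# High-dimensional Limits of Synthetic Data: Optimizing over All Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Precise analyses of learning from synthetic data assume a Gaussian-like generator, so the covariance is the only thing left to optimize. We remove this assumption for linear models. Given arbitrary real data and a prescribed second moment, we determine the smallest error achievable by *any* learner from $n$ i.i.d. samples of *any* synthetic distribution. The characterization is a single trace inequality. It is exact up to a factor $1+o(1)$ in $n$, uniformly over the dimension, the spectra and the noise level, and it allows mean, covariance and model shift. The optimum is attained by a mixture of a few Gaussians and in general not by one Gaussian. Under a trace normalization, the number of samples needed is the top eigenvalue of an explicit $2\times2$ matrix, while Gaussian generators need its trace. Finally, we decide when covariance matching is optimal in the proportional regime. For least squares it is optimal among all generators. For tuned ridge regression it is optimal if and only if the target is asymptotically isotropic.

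## 1 Introduction

Generative models make training data cheap, but the value of these data varies widely. Some studies report clear gains [2, 3], while others find that synthetic samples scale poorly or lose to retrieved real ones [4, 5]. Practitioners therefore steer and filter their generators, and they need to know which distribution to aim for.

Rezaei, Kovacevic, Locatello and Mondelli [1] studied this problem in high-dimensional regression. They showed that the risk depends on the synthetic distribution only through its covariance, and that matching the real covariance is optimal in two settings. Their synthetic features are affine images of vectors with independent coordinates. Filtered, multimodal or partly collapsed generators are not of this form, so their results leave open the following question:

> *What is the smallest test error that any generator can deliver, and which generator delivers it?* (Q)

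**Formalization of the problem.** A generator is a probability distribution $P$ on $\mathbb R^p$. The learner receives the real data and $n$ independent samples from $P$, labeled by a possibly shifted linear model. We constrain only the second moment of $P$. The model thus includes every mixture of generators and every filter that accepts or rejects samples one at a time.

**Main contributions.** The risk of a general $P$ has no deterministic equivalent. Nevertheless, the set of achievable errors has a simple description.

- For a prescribed second moment, we characterize the achievable error matrices (Theorem 1). The lower bound holds for every distribution and is our main technical contribution. When the matrices involved commute, the optimal risk has a closed form (Proposition 2).
- We optimize the second moment under a trace normalization (Theorem 3). The best Gaussian generator needs at most twice as many samples as the best generator, and the factor two is sharp.
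- Under the normalization of [1], we give a necessary and sufficient condition for covariance matching to be optimal among all generators (Theorem 4).

## 2 Related work

**On the theoretical side**, deterministic equivalents are known for ridge(less) regression [6, 7], for training on two distributions [1, 8, 9] and for Gaussian mixtures [10]. Training distributions have also been optimized through replica formulas [11]. These results evaluate particular families of designs and do not bound the designs outside them.

The closest distribution-free result is due to Mourtada [12]. Without distribution shift, least squares has risk at least $\sigma^2p/(n-p+1)$ under every design distribution. His thesis [13] gives an analogous Marchenko–Pastur bound for isotropic ridge regression. In those symmetric cases Gaussian designs are asymptotically optimal. We show that this fails in general and identify the optimum.

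For Gaussian process regression, there are lower bounds on the learning curve in terms of the kernel spectrum [14, 15] and self-consistent approximations [16, 17]. Sollich and Halees [16] observed that the spectrum does not determine the curve. Proposition 2 gives the best lower bound in terms of the spectrum, up to a factor $1+o(1)$ in the sample size. The matrix $b$ in our Lemma 5 is a random analogue of the one in the approximation of Malzahn and Opper [17].

Optimal design chooses the points jointly [18, 19]. In that setting, Dereziński, Liang and Mahoney [20] bound the size of a determinantal sample by a design cost plus an effective dimension. The same sum appears below as the exact cost of Gaussian generators. Our upper bounds use Gordon's inequality [21, 22], in the one-sided manner of [23].

**On the practical side**, many selection rules score samples individually, for example by similarity to a class embedding [2, 24]. With a fixed threshold, such a rule produces a generator in our sense. Greedy covariance matching [1] selects samples jointly and is outside our model.

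## 3 Preliminaries

**Data model.** We observe
$$y_t=X_t\beta+\varepsilon_t,\qquad y_s=X_s\beta_s+\varepsilon_s .$$
The noise entries are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$. The parameter is $\beta\sim N(0,\Theta)$ with $\Theta\succ0$. The model shift $\beta_s-\beta\sim N(0,\Delta)$ is independent of $\beta$, and $\Delta=0$ is allowed. Given the real data, the $n$ rows of $X_s$ are i.i.d. from $P$ and independent of $(\beta,\beta_s,\varepsilon_s)$. We write $\Sigma_P=\int xx^\top dP$, which includes the mean of $P$.

**Assumptions.** Until Section 4.3, $X_t$ is an arbitrary fixed matrix and $P$ may depend on $(X_t,y_t)$. We assume no relation between $n$ and $p$, no bounds on spectra, and no moments of $P$ beyond the second.

**Risk and estimator.** The test point has mean $\mu_t$ and covariance $\Sigma_t\succ0$. The excess risk is $\mathbb E\|\hat\beta-\beta\|^2_{T_0}$, where $T_0=\Sigma_t+\mu_t\mu_t^\top$ and $\|x\|_M^2=x^\top Mx$. It is minimized by the posterior mean. Put
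$$Q_t=(\Theta^{-1}+\sigma^{-2}X_t^\top X_t)^{-1},\qquad A=(Q_t+\Delta)^{-1},\qquad T=AQ_tT_0Q_tA .$$
Given the real data, $\beta_s$ has precision $A$, and $\beta-Q_tA\beta_s$ is independent of $\beta_s$. The optimal risk is therefore the constant $\operatorname{Tr}[T_0(Q_t-Q_tAQ_t)]$ plus
$$R_n(P)=\operatorname{Tr}[T\,E_n(P)],\qquad E_n(P)=\mathbb E\big(A+\sigma^{-2}X_s^\top X_s\big)^{-1}.\tag{1}$$

For $\Delta=0$ and $\Theta\propto I$, the posterior mean is tuned ridge regression on the pooled data. For $A=\sigma^{-2}X_t^\top X_t$ and $T=T_0$ (the *flat prior*), (1) is the risk of pooled least squares without model shift, for every $\beta$.

We study (1) for arbitrary $A\succeq0$ and $T\succ0$. If the inverse fails to exist with positive probability or is not integrable, the risk is infinite.

## 4 Theoretical results

We first fix the second moment of the generator, then optimize it, and finally compare the result with covariance matching.

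### 4.1 Prescribed second moment

Fix $\Sigma\succ0$. For real $n>0$ and $0\preceq\sigma^2B\prec n\Sigma$, let
$$W_n(B)=B+\sigma^2B(n\Sigma-\sigma^2B)^{-1}B .$$
Define
$$\mathcal Q(n,\Sigma)=\Big\{Q=(A+B)^{-1}:\ 0\preceq\sigma^2B\prec n\Sigma,\ \ A+B\succ0,\ \ \operatorname{Tr}[Q\,W_n(B)]\le n\Big\}.\tag{2}$$
This set grows with $n$. Let $\mathcal R(n,\Sigma)=\inf\{\operatorname{Tr}[TQ]:Q\in\mathcal Q(n,\Sigma)\}$.

**Theorem 1.** *For every $\epsilon\in(0,1)$ there is $n_0(\epsilon)$ such that the following holds for all $n\ge n_0(\epsilon)$ and all $p,A,\Sigma,\sigma$.*

*(a) If $\Sigma_P\preceq\Sigma$ and $E_n(P)$ is finite, then $E_n(P)\succeq Q$ for some $Q\in\mathcal Q((1+\epsilon)n,\Sigma)$.*

*(b) For each $Q\in\mathcal Q((1-\epsilon)n,\Sigma)$, some mixture $P$ of at most $\lceil4/\epsilon\rceil$ centered Gaussians has $\Sigma_P\preceq\Sigma$ and $E_n(P)\preceq Q$. If $A\succ0$, one more component gives $\Sigma_P=\Sigma$.*

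*In particular,*
$$\mathcal R((1+\epsilon)n,\Sigma)\ \le\ \inf_{P:\,\Sigma_P\preceq\Sigma}R_n(P)\ \le\ \mathcal R((1-\epsilon)n,\Sigma).$$

*Proof sketch.* The resolvent need not concentrate, so for (a) we use exact inequalities for a Poisson number of samples. Leaving out two samples produces a positive definite kernel, whose mean is nonnegative because the samples are i.i.d. The Harris inequality then gives the sign of the remaining correlation. For (b), we diagonalize $B$ and $\Sigma$ simultaneously and assign one Gaussian to each band of their ratio. The details are in Appendices A.1 and A.2. ∎

To interpret (2), suppose $B\succ0$ and put $V=W_n(B)^{-1}$. Then
$$Q=\Big(A+\big(\tfrac{\sigma^2}{n}\Sigma^{-1}+V\big)^{-1}\Big)^{-1},\qquad \operatorname{Tr}[V^{-1}Q]\le n.\tag{3}$$
The synthetic sample acts like one direct observation of $\beta_s$ with two sources of noise. The label noise $\sigma^2\Sigma^{-1}/n$ is fixed by the second moment. The sampling noise $V$ can be shaped freely by the generator, subject to one scalar constraint.

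The usual deterministic equivalent is the particular choice $V\propto\Sigma^{-1}$. It corresponds to $B=\theta\Sigma$ with $\theta(\sigma^2+\operatorname{Tr}[\Sigma Q])=n$.

**Proposition 2.** *(i) If $A=0$ and $n>p$, then*
$$\mathcal R(n,\Sigma)=\frac{\sigma^2}{n}\left(\operatorname{Tr}[T\Sigma^{-1}]+\frac{\|T^{1/2}\Sigma^{-1/2}\|_*^2}{n-p}\right),$$
*where $\|\cdot\|_*$ is the nuclear norm.*

*(ii) Let $A$, $T$ and $n\Sigma/\sigma^2$ be diagonal with positive entries $a_j$, $t_j$ and $s_j$. Then $\mathcal R(n,\Sigma)=\sum_jt_jq_j$, where*
$$q_j=\begin{cases}1/a_j,& t_j\le\nu a_j,\\[1mm] \dfrac1{a_j+s_j}\left(1+\dfrac{s_j}{\sqrt{t_j(a_j+s_j)/\nu-a_js_j}}\right),&t_j>\nu a_j,\end{cases}$$
*and $\nu>0$ solves $\sum_j\frac{s_jq_j(1-a_jq_j)}{(a_j+s_j)q_j-1}=n$.*

The proof is in Appendix A.3. Part (i) describes training only on synthetic data. Its value is strictly below the Gaussian value $\sigma^2\operatorname{Tr}[T\Sigma^{-1}]/(n-p)$ unless $\Sigma\propto T$. Part (ii), with $A=I$ and $T=\Sigma$, is the lower envelope of all learning curves with a given spectrum.

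The gain over a Gaussian of the *same covariance* can be large. Take $A=I_{2n}$, $T=\Sigma=\operatorname{diag}(I_n,\lambda I_n)$ with $\lambda<1$, and let $\sigma\to0$. The usual deterministic equivalent tends to $n\sqrt\lambda$, while $\mathcal R(n,\Sigma)$ tends to $n\lambda$.

### 4.2 Optimized second moment

Fix $C\succ0$ and call $P$ *admissible* if $\operatorname{Tr}[C\Sigma_P]\le1$. For centered generators, the normalization of [1] corresponds to $C=\Sigma_t^{-1}/p$. For $B\succeq0$ and $Q=(A+B)^{-1}$, set
$$e=\sigma^2\operatorname{Tr}[CB],\qquad d=\operatorname{Tr}[QB],\qquad f=\sigma\|C^{1/2}BQ^{1/2}\|_*,$$
$$N(Q)=\lambda_{\max}\begin{pmatrix}e&f\\f&d\end{pmatrix},\qquad N_G(Q)=e+d.\tag{4}$$
Here $e$ is the classical design cost and $d$ counts the degrees of freedom learned. Let $\mathcal R(n)=\inf\{\operatorname{Tr}[TQ]:N(Q)\le n\}$, and define $\mathcal R_G(n)$ in the same way from $N_G$.

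**Theorem 3.** *For every $\epsilon\in(0,1)$ there is $n_0(\epsilon)$ such that, for all $n\ge n_0(\epsilon)$ and all $p,A,T,C,\sigma$,*
$$\mathcal R((1+\epsilon)n)\le\inf_{P\text{ admissible}}R_n(P)\le\mathcal R((1-\epsilon)n).$$
*Over admissible centered Gaussians, the same bounds hold with $\mathcal R_G$. The lower bound $\mathcal R_G((1+\epsilon)n)$ also holds for every $P$ supported on $\{\|x\|_C\le1\}$. Finally,*
$$\mathcal R_G(2n)\le\mathcal R(n)\le\mathcal R_G(n),$$
*and the constant $2$ cannot be lowered.*

*Proof sketch.* Minimizing the trace in (2) over admissible $\Sigma$ turns the constraint into $f^2\le(n-e)(n-d)$. See Appendix A.4. ∎

Restricting to Gaussians thus costs at most a factor two in samples. Matching the covariance can cost a power of $n$, as in classical design. Let $\Theta=I$, $\Delta=0$, $\mu_t=0$ and $p\ge n$. Take $\Sigma_t=\operatorname{diag}(j^{-\alpha})$ with $1<\alpha<2$, and $C=I/\operatorname{Tr}\Sigma_t$. Suppose there are $O(n)$ i.i.d. real samples.

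By Jensen's inequality, every $P$ with $\Sigma_P=\Sigma_t$ has expected risk $\Omega(n^{-(\alpha-1)/\alpha})$. On the other hand, discard the real data and take $Q=\operatorname{diag}(\min\{1,(j/k)^{\alpha/2}\})$. This gives $N_G(Q)=O(k)$ and risk $O(k^{1-\alpha})$, so the optimal risk is $O(n^{-(\alpha-1)})$.

### 4.3 When is covariance matching optimal?

We now take $\Delta=0$, draw the $n_t$ real rows from $N(\mu_t,\Sigma_t)$, and average the risk over them. The generator does not see the real sample. Its mean is arbitrary and its covariance satisfies $\operatorname{Tr}[\Sigma_t^{-1}\Sigma_s]\le p$, as in [1]. Let $n_t/p\to\gamma_t$ and $n/p\to\gamma_s$, both in $(0,\infty)$, with $\sigma$ fixed. Assume one of the following:

- The prior is flat and $\gamma_t>1$. In this case put $H=\delta_0$.
- The eigenvalues of $(p\,\Sigma_t^{1/2}\Theta\Sigma_t^{1/2})^{-1}$ stay in a compact subset of $(0,\infty)$, and their empirical law tends to $H$. Both the under- and over-parameterized regimes are allowed.

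For $\omega>0$ and a function $b(\alpha)\ge0$, put $q=(\alpha+\omega+b)^{-1}$ and
$$e=\sigma^2\!\int b\,dH,\qquad d=\int bq\,dH,\qquad f=\sigma\!\int b\sqrt q\,dH .$$
Define $N$ and $N_G$ as in (4). Let $r_*(\omega)$ and $r_G(\omega)$ be the infima of $\int q\,dH$ subject to $N\le\gamma_s$ and $N_G\le\gamma_s$, respectively. Let $r_M(\omega)$ be the value of $\int q\,dH$ at the constant $b$ with $N_G=\gamma_s$. For each of the three subscripts, set
$$\rho_\bullet=\inf\Big\{\rho>0:\ r_\bullet\Big(\frac{\gamma_t}{\sigma^2+\rho}\Big)\le\rho\Big\}.$$

**Theorem 4.** *The optimal excess risk tends to $\rho_*$ over all generators and to $\rho_G$ over Gaussian generators. The excess risk of a Gaussian generator with $\Sigma_s=\Sigma_t$ tends to $\rho_M$. Moreover:*

1. *If $H$ is a point mass, then $\rho_*=\rho_G=\rho_M$.*
2. *Otherwise, $\rho_*\le\rho_G<\rho_M$.*
3. *If $H$ has no atoms, then $\rho_*<\rho_G$.*

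*Proof sketch.* After whitening, the real sample acts as an extra prior precision $\omega I$. Theorem 3 then reduces the problem to a convex scalar program. See Appendix A.5. ∎

For least squares, case 1 extends the under-parameterized optimality theorem of [1] from covariances to all distributions. For an isotropic prior, $H$ is a point mass exactly when the limiting spectrum of $\Sigma_t$ is one. With tuned ridge regression, covariance matching is therefore suboptimal for every anisotropic limiting spectrum, at all sample ratios.

## 5 Conclusion

We have answered (Q) for linear models and independent synthetic samples. The second moment fixes the effect of label noise. The rest of the distribution decides where the sampling noise falls, subject to the single constraint in (3).

The results have limits. The upper bounds use the posterior mean and a generator built from the population matrices. The lower bounds also apply to the min-norm interpolator, but we do not claim that it attains them. Joint selection from a pool and classification losses are not covered, and we have not tested the optimal mixtures on deep networks.

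## A Proofs of the theoretical results

**Additional notation.** We write $G=\sum_ix_ix_i^\top$ for the synthetic Gram matrix and $|x|$ for the Euclidean norm. In A.1, A.2 and A.4 we set $\sigma=1$ by rescaling the features. We use the inequality $\|MM'\|_*\le\|M\|_F\|M'\|_F$ and the identity
$$W_n(B)=S(S-B)^{-1}S-S,\qquad S=n\Sigma/\sigma^2.\tag{5}$$
By (5), $W_n(B)$ is increasing in $B$, and $W_{cn}(cB)=cW_n(B)$.

### A.1 Proof of Theorem 1(a)

We use two facts about Poisson processes [25, Chapters 4 and 20].

- *Mecke formula.* The expected sum of a functional over ordered $k$-tuples of distinct points equals the integral, against $k$ copies of the intensity, of its expectation with those $k$ points added.
- *Harris inequality.* A bounded increasing functional and a bounded decreasing functional have nonpositive covariance.

**Lemma 5.** *Let $A\succ0$ and $\Sigma_P\preceq\Sigma$. Let the $x_i$ form a Poisson process of intensity $mP$. Put $Q=(A+G)^{-1}$, $\bar Q=\mathbb EQ$ and $B=\bar Q^{-1}-A$. Then $\bar Q\in\mathcal Q(m,\Sigma)$. If $P$ is an admissible centered Gaussian, or is supported on $\{\|x\|_C\le1\}$, then also $\operatorname{Tr}[CB]+\operatorname{Tr}[\bar QB]\le m$.*

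*Proof.* Since $Q\preceq A^{-1}$, we have $B\succeq0$. Define
$$v_x=x^\top Qx,\qquad r(x)=\mathbb E\frac1{1+v_x},\qquad b=m\int\frac{xx^\top}{1+v_x}\,dP(x).$$

*Step 1: leaving out one point.* Adding the point $x$ changes $x^\top Q$ into $x^\top Q/(1+v_x)$. The Mecke formula and $GQ=I-AQ$ give
$$\mathbb E[bQ]=\mathbb E[GQ]=I-A\bar Q=B\bar Q.\tag{6}$$
Taking traces,
$$\operatorname{Tr}[\bar QB]=m\int(1-r)\,dP.\tag{7}$$

*Step 2: leaving out two points.* Expand $GQG=\sum_{i,j}(x_i^\top Qx_j)\,x_ix_j^\top$. By the Mecke formula, the terms with $i=j$ have total mean $\mathbb EG-\mathbb Eb$.

For the other terms, put $k=x^\top Qy$. Inverting a $2\times2$ matrix gives
$$x^\top(Q^{-1}+xx^\top+yy^\top)^{-1}y=\frac{k}{(1+v_x)(1+v_y)-k^2}=\sum_{\ell\ge0}\frac{(x^\top Qy)^{2\ell+1}}{(1+v_x)^{\ell+1}(1+v_y)^{\ell+1}} .$$
The terms have a common sign and their sum has modulus at most one, so we may integrate term by term.

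For fixed $Q$, each term is a positive semidefinite kernel in $(x,y)$. Its integral against $xy^\top dP(x)\,dP(y)$ is therefore a positive semidefinite matrix. Keeping only $\ell=0$, the Mecke formula yields
$$\mathbb E[GQG]\succeq\mathbb EG-\mathbb Eb+\mathbb E[bQb].$$
Since $GQG=G-A+AQA$, this reads $\mathbb Eb\succeq A-A\bar QA+\mathbb E[bQb]$.

Expanding $\mathbb E[(b-B)Q(b-B)]\succeq0$ and using (6) gives $\mathbb E[bQb]\succeq B\bar QB$. Also, $A-A\bar QA=B-B\bar QB$ because $\bar Q=(A+B)^{-1}$. Hence
$$B\preceq\mathbb Eb=m\int r(x)\,xx^\top dP.\tag{8}$$

*Step 3: correlation.* Put $D=m\Sigma-B$. By (8),
$$D\succeq m(\Sigma-\Sigma_P)+m\int(1-r(x))\,xx^\top dP.\tag{9}$$
Since $r(x)<1$ for $x\ne0$ and $\Sigma\succ0$, we get $D\succ0$.

Let $w_x=BD^{-1}x$ and $t=\operatorname{Tr}[\bar QBD^{-1}B]$. By (6),
$$t=m\int\mathbb E\,\frac{x^\top Qw_x}{1+v_x}\,dP(x).$$
Adding points decreases $w_x^\top Qw_x$ and increases $1/(1+v_x)$. The Cauchy–Schwarz and Harris inequalities give
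$$\Big(\mathbb E\,\frac{x^\top Qw_x}{1+v_x}\Big)^2\le\mathbb E\frac{v_x}{1+v_x}\cdot\mathbb E\frac{w_x^\top Qw_x}{1+v_x}\le(1-r(x))\,r(x)\,w_x^\top\bar Qw_x .$$
Applying Cauchy–Schwarz in $x$, and then (9), we obtain
$$t^2\le\Big(m\int r\,dP\Big)\Big(m\int(1-r)\,w_x^\top\bar Qw_x\,dP\Big)\le\Big(m\int r\,dP\Big)\,t .$$
Together with (7), this gives $\operatorname{Tr}[\bar QW_m(B)]=\operatorname{Tr}[\bar QB]+t\le m$.

*Step 4: the two special classes.* By (7), it suffices to prove $\operatorname{Tr}[CB]\le m\int r\,dP$. If $\|x\|_C\le1$ almost surely, this follows from (8).

Otherwise write $x=\Sigma_P^{1/2}z$ with $z$ standard Gaussian. Condition on $Q$ and use an eigenbasis of $\Sigma_P^{1/2}Q\Sigma_P^{1/2}$. In this basis $\mathbb E_z[zz^\top/(1+v_x)]$ is diagonal. Its entries are at most $\mathbb E_z[1/(1+v_x)]$, because $v_x$ increases with each $z_j^2$. Thus $\mathbb Eb\preceq(m\int r\,dP)\,\Sigma_P$, and (8) concludes the proof. ∎

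**Returning to a fixed sample size.** Let $Q_0=E_n(P)$ and $B_0=Q_0^{-1}-A$. Averaging $A^{1/2}(A+G)^{-1}A^{1/2}\preceq I$ shows that $B_0\succeq0$. Put
$$A'=A+\epsilon B_0\succ0,\qquad m=(1+\epsilon)n .$$
Let $Q_1$ be the mean resolvent of Lemma 5 with $A'$ in place of $A$. We claim that $Q_1\preceq Q_0$.

For $n\ge2\epsilon^{-4}$, Chebyshev's inequality shows that the process has fewer than $n$ points with probability at most $\epsilon^2$. For $M\succeq0$, the map $Q\mapsto(Q^{-1}+M)^{-1}$ is concave, since
$$u^\top(Q^{-1}+M)^{-1}u=\min_z\big\{|z|^2+\|u-M^{1/2}z\|_Q^2\big\}.$$
Keeping only $n$ points when they exist, and using Jensen's inequality with $M=\epsilon B_0$, we get
$$Q_1\preceq(1-\epsilon^2)\big(A+(1+\epsilon)B_0\big)^{-1}+\epsilon^2(A+\epsilon B_0)^{-1}.$$
Choose coordinates in which $A+B_0=I$. On an eigenvector of $B_0$ with eigenvalue $s\in[0,1]$, the right side equals
$$\frac{1-\epsilon^2}{1+\epsilon s}+\frac{\epsilon^2}{1-(1-\epsilon)s}.$$
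This is convex in $s$ and equals $1$ at both endpoints, which proves the claim.

It follows that $B_1:=Q_1^{-1}-A'\succeq(1-\epsilon)B_0$, and so
$$B:=Q_1^{-1}-A=B_1+\epsilon B_0\preceq B_1/(1-\epsilon).\tag{10}$$
Let $m'=m/(1-\epsilon)$. By Lemma 5 and (5), we have $B\prec m'\Sigma$ and
$$\operatorname{Tr}[Q_1W_{m'}(B)]\le\frac{\operatorname{Tr}[Q_1W_m(B_1)]}{1-\epsilon}\le m' .$$
Hence $Q_1\in\mathcal Q(m',\Sigma)$. Replacing $\epsilon$ by $\epsilon/3$ proves (a). For the two special classes, Lemma 5 and (10) also give
$$N_G(Q_1)\le m'.\tag{11}$$
∎

### A.2 Proof of Theorem 1(b)

Gordon's inequality [21, 22] states the following. Let $Z,g,h$ have independent standard Gaussian entries, let $w,z$ range over compact sets, and let $\psi$ be continuous. Then
$$\mathbb P\Big(\min_w\max_z\,\{z^\top Zw+\psi(w,z)\}<t\Big)\le2\,\mathbb P\Big(\min_w\max_z\,\{|w|\,g^\top z+|z|\,h^\top w+\psi(w,z)\}\le t\Big).$$
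No convexity is needed in this direction.

Now write $|Zw|^2/\theta=\max_z\{2z^\top Zw-\theta|z|^2\}$ and let the compact sets exhaust the space. We conclude that a term $|Zw|^2/\theta$ inside an infimum can be replaced by $(|g||w|-h^\top w)_+^2/\theta$, at the cost of a factor $2$ in the lower tail.

**Lemma 6.** *Fix $J\ge1$ and $\delta\in(0,1/3)$. Let $A\succeq0$, $B\succ0$ and $A+B=I$. Suppose that $B=\sum_{j\le J}B_j$ and*
$$B_j\succeq\delta B,\qquad\theta_j\ge\delta n,\qquad m_j\ge\theta_j+\operatorname{Tr}B_j+2\delta n,\qquad\sum_jm_j=n .$$
*For $n\ge n_1(J,\delta)$, the mixture $P=\sum_j\frac{m_j}nN(0,B_j/\theta_j)$ satisfies $E_n(P)\preceq I-\frac{\delta}{12}B$.*

*Proof.* Fix $u\ne0$ and put $\xi=u^\top(A+G)^{-1}u-|u|^2$. The constants $c,c'>0$ depend only on $(J,\delta)$, and $n$ is large in terms of $(J,\delta)$.

*Step 1: a high-probability bound.* Let $n_j$ be the number of samples from component $j$. With probability at least $1-Je^{-2\delta^2n}$, we have $n_j\ge m_j-\delta n$ for all $j$. Condition on such an assignment of samples to components. Then
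$$-u^\top(A+G)^{-1}u=\inf_w\Big\{w^\top Aw-2u^\top w+\sum_j\theta_j^{-1}|Z_jB_j^{1/2}w|^2\Big\},$$
where the $Z_j$ are independent standard Gaussian $n_j\times p$ matrices.

Apply Gordon's inequality to one $Z_j$ at a time. At the cost of a factor $2^J$, it suffices to bound from below
$$\Psi=\inf_w\Big\{w^\top Aw-2u^\top w+\sum_j\theta_j^{-1}\big(|g_j|\,\|w\|_{B_j}-h_j^\top w\big)_+^2\Big\},$$
where $g_j\sim N(0,I_{n_j})$ and $h_j\sim N(0,B_j)$ are independent.

Use $y_+^2/\theta_j\ge2z_jy-\theta_jz_j^2$ with $z_j=\|w\|_{B_j}/|g_j|$, and note that $w^\top Bw=\sum_j|g_j|^2z_j^2$. Set
$$U=[h_1,\dots,h_J],\qquad M=(I+\tfrac\delta2B)^{-1},\qquad D=\operatorname{diag}\big((1-\tfrac\delta2)|g_j|^2-\theta_j\big).$$
Letting $z$ vary freely and using $M\preceq I$, we get
$$\Psi\ge\inf_{w,z}\big\{w^\top M^{-1}w-2(u+Uz)^\top w+z^\top Dz\big\}\ge-u^\top Mu+\inf_z\big\{z^\top(D-U^\top U)z-2u^\top MUz\big\}.$$

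The mean of $D-U^\top U$ is diagonal, with entries at least $\delta n/2$. Up to constants, each entry is a Gaussian quadratic form whose matrix has operator norm $O(1)$ and squared Frobenius norm $O(n)$. This holds because $B_j\preceq I$ and $\operatorname{Tr}B_j\le n$. Moreover, $|U^\top Mu|^2$ is dominated by $u^\top Bu$ times a $\chi^2_J$ variable. By Bernstein's inequality, with probability at least $1-e^{-cn}$,
$$D-U^\top U\succeq\tfrac{\delta n}4I,\qquad|U^\top Mu|^2\le\tfrac{\delta^2n}{25}\,u^\top Bu .$$
Since $u^\top Mu\le|u|^2-\frac\delta3u^\top Bu$, on this event $\Psi>-|u|^2+\frac\delta6u^\top Bu$. After decreasing $c$, we obtain
$$\mathbb P\big(\xi>-\tfrac\delta6\,u^\top Bu\big)\le e^{-cn}.\tag{12}$$

*Step 2: a crude moment bound.* Write $X=X_s$ and $\lambda=\lambda_{\min}(A+G)$. Since $A+G=I-(B-G)$,
$$\xi=u^\top(B-G)u+\|(B-G)u\|^2_{(A+G)^{-1}}\le u^\top Bu+\frac2\lambda\big(u^\top Bu+\|X\|_F^2|Xu|^2\big).$$
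Every component covariance lies between $\delta B/n$ and $B$. Hence $\|X\|_F^2$ and $|Xu|^2/u^\top Bu$ have $L^8$ norms $O(n^2)$.

Let $F$ be the span of the eigenvectors of $B$ with eigenvalue above $1-\delta$. Since $\operatorname{Tr}B\le(1-3\delta)n$, its dimension $k$ is at most $(1-\delta)n$. Let $s$ be the smallest singular value of $X$ restricted to $F$, with $s=\infty$ if $k=0$. For $w=w_1+w_2\in F\oplus F^\perp$, we have $\delta|w_2|^2\le w^\top Aw$ and $s|w_1|\le|Xw|+\|X\|_F|w_2|$. Therefore
$$\lambda^{-1}\le\delta^{-1}+2s^{-2}\big(1+\|X\|_F^2/\delta\big).$$

Next, $s^{-2}\le\sum_{i\le k}\operatorname{dist}_i^{-2}$, where $\operatorname{dist}_i$ is the distance from column $i$ of the restricted matrix to the span of its other columns. Given the assignment, this matrix is $\sqrt{\delta/2n}$ times a standard Gaussian matrix plus an independent matrix. So $\operatorname{dist}_i^2$ stochastically dominates $\frac\delta{2n}\chi^2_{n-k+1}$. Once $\delta n\ge18$, this gives $\|s^{-2}\|_{L^8}=O(n^2)$. In particular, $A+G$ is almost surely invertible. Hölder's inequality now gives $\|\xi_+\|_{L^2}\le n^{c'}u^\top Bu$.

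Combining this with (12), for large $n$,
$$\mathbb E\xi\le\big(-\tfrac\delta6(1-e^{-cn})+n^{c'}e^{-cn/2}\big)\,u^\top Bu\le-\tfrac\delta{12}\,u^\top Bu .\qquad∎$$

**Construction of the mixture.** After halving $\epsilon$, the constraints in (2) are strict. We may then add a small multiple of $I$ to $B$, which only decreases $Q$, and assume $B\succ0$. The statement is invariant under linear changes of coordinates, so we also assume $Q=I$.

Put $n'=(1-\epsilon)n$. Let $(r_k,u_k)$ be the eigenpairs of $B^{1/2}(n'\Sigma)^{-1}B^{1/2}$ and let $z_k=B^{1/2}u_k$. Then $r_k\in(0,1)$ and
$$B=\sum_kz_kz_k^\top,\qquad n'\Sigma=\sum_k\frac{z_kz_k^\top}{r_k},\qquad\operatorname{Tr}W_{n'}(B)=\sum_k\frac{|z_k|^2}{1-r_k}\le n' .$$
Let $J=\lceil2/\epsilon\rceil$ and $\delta=\epsilon/(8J^2)$. For $j\le J$, define
$$\bar r_j=\Big(1-\frac\epsilon2\Big)\frac jJ,\qquad B_j=\delta B+(1-J\delta)\sum_{k:\ (j-1)/J<r_k\le j/J}z_kz_k^\top .$$
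For $k$ in band $j$, we have $\bar r_j\ge(1-\frac\epsilon2)r_k$ and $1-\bar r_j\ge(1-\frac\epsilon2)(1-r_k)$. Also, $\bar r_j\ge1/(2J)$ and $1-\bar r_j\ge1/J$. Using $B\preceq n\Sigma$ and $\operatorname{Tr}B\le n$, we get
$$\sum_j\frac{B_j}{\bar r_j}\preceq n\Sigma,\qquad\sum_j\frac{\operatorname{Tr}B_j}{1-\bar r_j}\le\Big(1-\frac\epsilon4\Big)n .$$
Choose numbers $m_j\ge\operatorname{Tr}B_j/(1-\bar r_j)+\epsilon n/(4J)$ with sum $n$, and set $\theta_j=\bar r_jm_j$. The hypotheses of Lemma 6 hold. The resulting mixture has $E_n(P)\prec I$ and $\Sigma_P=\sum_jB_j/(n\bar r_j)\preceq\Sigma$.

Finally, suppose $A\succ0$. Add the component $N\big(0,(\Sigma-(1-\eta)\Sigma_P)/\eta\big)$ with weight $\eta$. The second moment becomes $\Sigma$, and $E_n$ grows by at most $n\eta A^{-1}$. Taking $\eta$ small finishes the proof. ∎

### A.3 Proof of Proposition 2

(i) Choose coordinates in which $\Sigma=I$. By (3), $Q=\sigma^2I/n+V$, and the constraint is $\operatorname{Tr}V^{-1}\le n(n-p)/\sigma^2$. By Cauchy–Schwarz, $\operatorname{Tr}[TV]\operatorname{Tr}[V^{-1}]\ge(\operatorname{Tr}T^{1/2})^2$, with equality for $V\propto T^{-1/2}$.

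(ii) Put $M=A+S$, $L=SM^{-1}$ and $Y=Q-M^{-1}\succ0$. By (5) and the Woodbury identity,
$$\operatorname{Tr}[QW_n(B)]=\|Y^{1/2}LY^{-1/2}\|_F^2+\operatorname{Tr}[L^2M^{-1}Y^{-1}]+\operatorname{Tr}[Q(LS-S)] .$$
The first term is at least $\operatorname{Tr}L^2$, with equality for diagonal $Y$. Also, $(Y^{-1})_{jj}\ge1/Y_{jj}$. Replacing $Q$ by its diagonal therefore preserves both feasibility and the objective.

Write $q_j=(1+y_j)/(a_j+s_j)$ with $0<y_j\le s_j/a_j$. The constraint becomes
$$\sum_j\frac{s_j}{(a_j+s_j)^2}\Big(\frac{s_j}{y_j}+s_j-a_j-a_jy_j\Big)\le n,$$
which is convex in $y$. The stated $q_j$ minimize the Lagrangian with multiplier $\nu$. As $\nu$ increases, the left side moves continuously from $\infty$ to $0$. Some $\nu$ therefore gives equality, and the corresponding point is optimal. ∎

### A.4 Proof of Theorem 3

Note that $N(Q)\le m$ if and only if $e\le m$, $d\le m$ and $f^2\le(m-e)(m-d)$.

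**Lower bounds.** Let $P$ be admissible. Choose $\Sigma\succ\Sigma_P$ with $\operatorname{Tr}[C\Sigma]\le1+\epsilon$. Theorem 1(a) gives $Q\preceq E_n(P)$ in $\mathcal Q(m,\Sigma)$, where $m=(1+\epsilon)n$. With $D=m\Sigma-B\succ0$,
$$f^2\le\operatorname{Tr}[CD]\,\operatorname{Tr}[QBD^{-1}B]\le\big((1+\epsilon)m-e\big)(m-d).$$
Both factors on the right are nonnegative, so $N(Q)\le(1+\epsilon)^2n$. Rescaling $\epsilon$ gives the first lower bound. The lower bounds involving $\mathcal R_G$ follow from (11).

**Upper bounds.** Suppose $N(Q)\le n':=(1-\epsilon)n$. The case $B=0$ is trivial, so assume $f>0$. Put
$$K=(C^{1/2}BQBC^{1/2})^{1/2},\qquad\kappa=\frac{n'-e}f,\qquad D=C^{-1/2}(\kappa K+\eta I)C^{-1/2}.$$
Then $\operatorname{Tr}K=f$, and
$$\operatorname{Tr}[C(B+D)]=n'+\eta p,\qquad\operatorname{Tr}[QBD^{-1}B]\le f/\kappa\le n'-d .$$
Let $n''=(1-\epsilon/2)n$ and $\Sigma=(B+D)/n''$. For small $\eta>0$, we have $\operatorname{Tr}[C\Sigma]\le1$ and $Q\in\mathcal Q(n'',\Sigma)$. Theorem 1(b) now applies.

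Suppose instead that $e+d\le(1-\epsilon)n$. As in A.2, after halving $\epsilon$ we may assume $B\succ0$ and $Q=I$. Apply Lemma 6 with $J=1$, $\delta=\epsilon/4$ and $\theta_1=n-d-2\delta n$. Since $\theta_1\ge e+\delta n$, the generator $N(0,B/\theta_1)$ is admissible.

**The factor two.** Since $f^2\le ed$, we have $N_G/2\le N\le N_G$. For sharpness, take $k\ge2$ and
$$A=I_{k+1},\qquad C=\operatorname{diag}(1,k^{-4}I_k),\qquad T=\operatorname{diag}(k,I_k).$$
The matrix $Q=\operatorname{diag}(\frac1{k+1},k^{-2}I_k)$ has risk at most $1+1/k$. It satisfies $e,d\le k+1$ and $f\le\sqrt k+1$, so $N(Q)\le k+\sqrt k+2$.

Conversely, every $Q$ with risk at most $1+2/k$ has $e\ge1/Q_{11}-1\ge k-3$ and $d=\operatorname{Tr}[I-Q]\ge k-1$. Hence $N_G(Q)\ge2k-4$. ∎

### A.5 Proof of Theorem 4

Replace $x$ by $\Sigma_t^{-1/2}x/\sqrt p$, and transform $\beta$ and $\mu_t$ accordingly. The real covariance becomes $I/p$ and the budget becomes $\operatorname{Tr}\Sigma_s\le1$. After a rotation, the prior precision is a diagonal matrix $A_0$ with limiting spectral law $H$. Write $\omega(\rho)=\gamma_t/(\sigma^2+\rho)$.

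**Step 1: the scalar programs.** Consider Theorem 3 with $A=A_0+\omega I$, $C=I$ and $T=I/p$. We have
$$e=\sigma^2\operatorname{Tr}[Q^{-1}-A],\qquad d=\operatorname{Tr}[I-AQ],\qquad f\ge\sigma\operatorname{Tr}[Q^{-1/2}-AQ^{1/2}],$$
with equality in the last bound for diagonal $Q$. By Jensen's inequality, replacing $Q$ by its diagonal increases none of $e,d,f$. After division by $p$, the two programs of Theorem 3 thus become those of Section 4.3 for the empirical law of $A_0$.

With $a=\alpha+\omega$, the three integrands are $\sigma^2(1/q-a)$, $1-aq$ and $\sigma(q^{-1/2}-aq^{1/2})$. They are convex in $q$, so allowing $b$ to be random given $\alpha$ does not change the optimal values.

For fixed $b$, the functions $q$, $bq$ and $b\sqrt q$ are Lipschitz in $a\ge\omega$, uniformly in $b$. Resetting $b$ to zero with probability $\eta$ multiplies $e,d,f$ by $1-\eta$ and raises the objective by at most $\eta/\omega$. Coupling the spectral laws now shows that $r_*$ and $r_G$ are continuous in $(H,\omega,\gamma_s)$.

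Put $M=A_0+G/\sigma^2$. Theorem 3 gives
$$\inf_P\ \mathbb E\,\tfrac1p\operatorname{Tr}(M+\omega I)^{-1}\longrightarrow r_*(\omega),\tag{13}$$
and the limit is $r_G(\omega)$ over Gaussian generators. Arbitrary synthetic means are allowed in (13), because centering the generator changes $G$ by a matrix of rank at most two.

**Step 2: the real sample.** Write $X_t^\top X_t=W+n_t\bar x\bar x^\top$. Here $W$ is Wishart with $n_t-1$ degrees of freedom and independent of the sample mean $\bar x$. Let
$$Q=(M+X_t^\top X_t/\sigma^2)^{-1},\qquad Q^\circ=(M+W/\sigma^2)^{-1}.$$
The excess risk is $\mathbb E[\frac1p\operatorname{Tr}Q+\mu_t^\top Q\mu_t]$.

We have $\mathbb E\operatorname{Tr}[(Q^\circ)^2]=O(p)$. This follows from the lower bound on $A_0$ or, for the flat prior, from the second inverse Wishart moment and $\gamma_t>1$. The difference $Q^\circ-Q$ has rank at most one and lies between $0$ and $Q^\circ$. Moreover,
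$$\mu_t^\top Q\mu_t\le2\sigma^2/n_t+2\|\bar x-\mu_t\|^2_{Q^\circ}.$$
The excess risk is therefore $\mathbb E\frac1p\operatorname{Tr}Q^\circ+o(1)$.

Fix any sequence of generators. Changing one sample moves the spectral distribution function of $M$ by at most $2/p$. By McDiarmid's inequality and Helly's theorem, every subsequence has a further subsequence along which the spectral law of $M$ converges vaguely, almost surely, to a deterministic sub-probability measure $\pi$. Put $L(\omega)=\int(x+\omega)^{-1}d\pi(x)$.

The theorem of Silverstein and Bai [26] allows such vague limits. It states that $\frac1p\operatorname{Tr}(M+W/\sigma^2+\eta I)^{-1}$ converges, for each $\eta>0$, to a solution of $\rho_\eta=L(\eta+\omega(\rho_\eta))$. The bound on $\operatorname{Tr}[(Q^\circ)^2]$ lets us send $\eta\to0$. Thus the risk converges along the subsequence to a solution of
$$\rho=L(\omega(\rho)).\tag{14}$$

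By (13), $L\ge r_*>0$, so $\rho\ge\rho_*$.

Conversely, $r_*(\omega(\rho_*))\le\rho_*$ by continuity. Choose generators that attain the limit (13) at $\omega(\rho_*)$, so that $L(\omega(\rho_*))\le\rho_*$. The function
$$\frac{L(\omega(\rho))}{\rho}=\int\Big(\rho x+\frac{\gamma_t\rho}{\sigma^2+\rho}\Big)^{-1}d\pi(x)$$
is strictly decreasing, so (14) gives $\rho\le\rho_*$.

The same argument gives $\rho_G$. For the matched Gaussian, applying [26] to $G$ gives $L=r_M$, so its limiting risk is $\rho_M$.

**Step 3: comparison.** Clearly $r_*\le r_G\le r_M$. If $H$ is a point mass, then $f^2=ed$ and $N=N_G$, so the three functions coincide.

In general, the Lagrangian for $r_G$ is strictly convex in $q$. The unique optimizer is
$$b(\alpha)=\Big(\sigma^{-1}\sqrt{(\ell-a)_+}-a\Big)_+,\qquad a=\alpha+\omega,$$
where $\ell$ is chosen so that $e+d=\gamma_s$. This function is strictly decreasing where it is positive. Unless $H$ is a point mass, it is not $H$-almost surely constant, and so $r_G<r_M$.

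On the set $\{b>0\}$, the optimizer has $q=\sigma/\sqrt{\ell-a}$. If $H$ has no atoms, $q$ is not almost surely constant on this set. Cauchy–Schwarz then gives $f^2<ed$, and hence $N<\gamma_s$. Scaling $b$ up slightly shows that $r_*<r_G$.

These strict inequalities hold for every $\omega>0$. Evaluating them at $\omega(\rho_M)$ and $\omega(\rho_G)$, respectively, and using continuity gives $\rho_G<\rho_M$ and $\rho_*<\rho_G$. ∎
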